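# Noise and Corruption Do Not Add in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear bandits on a fixed decision set in $\mathbb R^d$, where the rewards are noisy and an adversary who sees each action may alter them by a total amount $C$. The worst-case regret over $K$ rounds is known to be $\tilde\Theta(d\sqrt K+dC)$, a cost of noise plus a cost of corruption. The two terms, however, are forced by different decision sets. We ask whether the two costs add on a given set, and show that they do not. Among sets of at most $N$ actions, the minimax regret can exceed the sum of the separate costs by a factor $\tilde\Theta(d^{1/4}+\sqrt{\min\{d,\log N\}})$, and this is the worst case. The two terms also behave differently. On every set, a new algorithm replaces $dC$ by that set's own optimal corruption cost, which is $\tilde\Theta(d^{1/p}C)$ on the $\ell_p$ ball for $1<p\le2$. No algorithm can in general replace $d\sqrt K$ by the set's own optimal noise cost, even if it is allowed a corruption term $\mathrm{poly}(d)\,C^{1.99}$.

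## 1 Introduction

In a corrupted linear bandit, an agent repeatedly picks an action from a decision set $\mathcal D\subset\mathbb R^d$. It observes a linear reward distorted in two ways: by random noise, and by an adversary with total budget $C$. Since the work of Lykouris et al. (2018) and Gupta et al. (2019) on multi-armed bandits, the usual goal has been an additive guarantee, consisting of the optimal uncorrupted regret plus a term linear in $C$.

He, Zhou, Zhang and Gu (2022) reached this goal in the worst case. Their algorithm CW-OFUL has regret $\tilde O(d\sqrt K+dC)$, even when the decision set changes over time. They certify its optimality with two lower bounds. The bound $\Omega(d\sqrt K)$ holds on the Euclidean ball and needs no corruption (Lattimore and Szepesvári, 2020). The bound $\Omega(dC)$ holds on the standard basis and needs no noise (Bogunovic et al., 2021). Neither describes an agent that faces both difficulties on the set it was actually given. This leads to our question:

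> *On a given decision set, is the optimal regret the cost of noise plus the cost of corruption?*

Let $A$ be the minimax regret on $\mathcal D$ with noise only, $B$ with corruption only, and $J$ with both. Section 2 gives the exact definitions. Let $N=|\mathcal D|$ and $h=\min\{d,\log(eN)\}$. Our contributions are the following.

- **The corruption term can be adapted to the set.** We give an algorithm showing that $J=\tilde O(d\sqrt K+B)$ on every compact set. One always has $B=\tilde O(dC)$, and $B$ can be much smaller.
- **The noise term cannot.** On some sets, $A+B=O(\sqrt{dK})$ and yet $J=\Omega(d\sqrt K)$. A budget of only $\mathrm{poly}(d)K^{1/4}$ causes this jump.
- **The costs interact even with few actions.** On a set of $2d$ actions, noise alone and corruption alone each cost $O(K^{5/6})$, while together they force linear regret.
- **The worst interaction is determined.** The largest value of $J/(A+B)$ is $\tilde\Theta(d^{1/4}+\sqrt h)$.

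Table 1 compares these results with earlier ones.

**Table 1.** Regret on a fixed decision set with known $C$.

| Result | Regret | Decision sets |
|---|---|---|
| Bogunovic et al. (2021) | $\tilde O(\sqrt{dK\log N}+d^{3/2}C)$ | all finite |
| He et al. (2022) | $\tilde O(d\sqrt K+dC)$ | all |
| Liu et al. (2024) | $\tilde O(\sqrt{dhK}+dC)$ | all |
| **Theorem 4.3** | $\tilde O(d\sqrt K+B)$ | all |
| **Theorem 4.3** | $\tilde O(\sqrt h\,A+B+d^{1/4}\sqrt{AB})$ | all |
| **Theorem 4.6** | $\Omega(d^{1/4}(A+B))$ | some, with $N=2d$ |
| **Theorem 4.8** | $\Omega(\sqrt d\,(A+B))$ | some, with $N=e^{\Theta(d)}$ |

### 1.1 Additional Related Work

**Adversaries that see the action.** The best bound we know for a general fixed set is that of Liu et al. (2024). Di and Gu (2026) extended its rate to adversarially changing reward vectors. Ye et al. (2023) carried the confidence weights of CW-OFUL to nonlinear classes. In these results a dimension parameter multiplies $C$, and the bound is not compared with the minimax regret of the given set.

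**Instance-dependent guarantees.** Lee et al. (2021), Zhao and Tan (2026) and Jin and Zhou (2026) study how instance-dependent logarithmic regret survives corruption that is fixed before the action is drawn. We study finite-horizon minimax regret against the stronger adversary.

**Techniques we borrow.** Extracting a design from the average play of an optimal algorithm is the idea behind the lower bounds of Foster et al. (2021). Our design condition is a localized form of Pietsch's (1967) domination inequality. Estimating each linear functional separately appears in Donoho (1994) and, for bandits, in Camilleri et al. (2021). The covering argument in Lemma 3.3 is due to Zhang (2002). Our lower bounds use the masking attack of Bogunovic et al. (2021), product action sets as in Audibert et al. (2014), and costly but informative actions as in Lattimore and Szepesvári (2017) and Hao et al. (2020).

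**Notation.** We write $\mathbb B$ for the closed Euclidean unit ball, $[n]=\{1,\dots,n\}$ and $\|x\|_V^2=x^\top Vx$. For a distribution $\pi$, let $\Sigma_\pi=\mathbb E_{z\sim\pi}[zz^\top]$. We set $\iota=\log(4dK)$. A tilde hides powers of $\iota$, and never hides $\log N$.

## 2 Preliminaries

**Corrupted linear bandit.** In round $k\in[K]$ the agent chooses $x_k\in\mathcal D$ and observes
$$r_k=\langle\theta^*,x_k\rangle+\eta_k+c_k.$$
The adversary knows $\theta^*$. It chooses $c_k$ after seeing the past, $x_k$ and $\eta_k$, subject to $\sum_k|c_k|\le C$ almost surely.

**Assumption 2.1.** The set $\mathcal D\subseteq\mathbb B$ is nonempty and compact, $\theta^*\in\mathbb B$, and $K\ge4$. The $\eta_k$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma\in\{0,1\}$. The agent knows $\mathcal D$, $K$, $C$ and $\sigma$.

**Regret.** Let $\Delta_\theta(x)=\max_{y\in\mathcal D}\langle\theta,y-x\rangle$ and $\mathrm{Regret}(K)=\sum_k\Delta_{\theta^*}(x_k)$. The minimax regret of $\mathcal D$ is
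$$\mathfrak R(\sigma,C)=\inf_{\text{algorithm}}\ \sup_{\theta^*,\ \text{adversary}}\mathbb E[\mathrm{Regret}(K)].$$

**The three costs.** For $C\ge1$, define
$$A=\mathfrak R(1,0)+\sqrt K,\qquad B=\mathfrak R(0,C)+C,\qquad J=\mathfrak R(1,C).$$

**Remark 2.2.** The terms $\sqrt K$ and $C$ are the orders of the two costs for the one-dimensional set $\{-1,1\}$ when $C\le K$. Including them avoids degenerate cases, such as a single action, and only strengthens our lower bounds. We always have $J\ge\max\{\mathfrak R(1,0),\mathfrak R(0,C)\}$, since the adversary may do nothing and a noiseless agent may add its own noise. The issue is therefore whether $J=\tilde O(A+B)$.

## 3 Algorithms

We first explain why existing estimators pay $d$ per unit of corruption on every spanning set. We then describe an estimator that avoids this.

### 3.1 Existing Algorithms

CW-OFUL runs ridge regression with weights $w_k=\min\{1,\alpha/\|x_k\|_{\Sigma_k^{-1}}\}$, where $\Sigma_k$ is the weighted covariance matrix. Its confidence radius contains the term $\alpha C$, and its bound on the sum of bonuses contains $d/\alpha$. Their product is $dC$ for every choice of $\alpha$.

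A trace computation shows where this factor comes from. Suppose that $z_1,\dots,z_n$ are drawn from a design $\pi$ and that $\hat\theta=\frac1n\sum_i g(z_i)r_i$ is unbiased in the absence of corruption. Then $\mathbb E[g(z)z^\top]=I$, so $\mathbb E\langle g(z),z\rangle=d$. Hence, for some action $z$, one unit of corruption moves $\langle\hat\theta,z\rangle$ by at least $d/n$. Changing the design or the weights does not help. We will use estimates that are not linear in the action being estimated.

### 3.2 Two-Design Elimination

Our algorithm samples from two designs. The first protects against corruption.

**Definition 3.1.** Let $b>0$. A distribution $\mu$ on $\mathcal D$ is a *$b$-robust design* for $(\theta,\epsilon)$ if $\mathbb E_\mu\Delta_\theta\le2\epsilon$ and
$$\langle v,x\rangle\le\frac{8b}{C}\,\mathbb E_{z\sim\mu}|\langle v,z\rangle|+\frac{8b}{K}\|v\|_2 \tag{1}$$
for all $v\in\mathbb R^d$ and all $x\in\mathcal D$ with $\Delta_\theta(x)\le\epsilon$. We call $b$ *admissible* if such a design exists for every $\theta\in\mathbb B$ and every $\epsilon\ge b/K$.

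Inequality (1) says that a parameter change that matters for a good action is expensive to hide under $\mu$. By duality, it provides an estimator with bounded coefficients for each good action.

**Lemma 3.2.** If (1) holds at $x$ for all $v$, then there is a measurable $a_x:\mathcal D\to[-8b/C,8b/C]$ with $\|x-\mathbb E_\mu[a_x(z)z]\|_2\le8b/K$.

These estimators may be very noisy. A union bound over all actions would give a noise term $(b/C)\sqrt{dK}$, which can be as large as $d^{3/2}\sqrt K$. We therefore use them only for a few *representatives*, and estimate the difference between an action and its representative by ridge regression. Define the effective dimension
$$\bar d=\max\Big\{1,\ \sup_{\pi\text{ on }\mathcal D}\operatorname{tr}\big(\Sigma_\pi(\Sigma_\pi+I/K)^{-1}\big)\Big\}\le d.$$

**Lemma 3.3.** Let $\mathcal X\subseteq\mathcal D$ be finite and nonempty. There is a distribution $\pi$ on $\mathcal X$ such that, with $V=\Sigma_\pi+I/K$:

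1. $\|x\|^2_{V^{-1}}\le\bar d$ for every $x\in\mathcal X$.
2. For every $\rho>0$ there is a map $x\mapsto\bar x$ from $\mathcal X$ to itself, taking at most $(2d^2+3)^{4\bar d^2/\rho^2}$ values, with $|(x-\bar x)^\top V^{-1}z|\le\rho$ for all $x\in\mathcal X$ and $z\in\operatorname{supp}\pi$.

For an admissible $b$, set
$$\rho=\frac{\sqrt{\bar d b}\,K^{1/4}}{C},\qquad G=170\sqrt\iota\,\Big(\sqrt{\bar dhK}+b+C\min\{\bar d,\rho\}\Big).$$

**Algorithm 1 (Two-Design Elimination).** Let $\mathcal X_1\subseteq\mathcal D$ be a $1/K$-net of size at most $\min\{N,(3K)^d\}$, and let $\Theta_1=\mathbb B$. For $\ell=1,2,\dots$, until the horizon ends:

1. Set $n=2^\ell$ and $\gamma_\ell=G/n$. Pick $\theta_\ell\in\Theta_\ell$. If there is none, play arbitrarily from now on.
2. Let $\mu$ be a $b$-robust design for $(\theta_\ell,11\gamma_\ell)$, with coefficients $a_x$ from Lemma 3.2.
3. Apply Lemma 3.3 to $\mathcal X_\ell$ to obtain $\pi$, $V$ and $x\mapsto\bar x$. If $\rho\ge\bar d$, set instead $\bar x=0$ for all $x$, with $a_0=0$.
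4. Play $n$ independent draws $z_i\sim\mu$ and $n$ independent draws $z_i'\sim\pi$. Call the observations $r_i$ and $r_i'$.
5. For $x\in\mathcal X_\ell$, compute
$$\hat f_\ell(x)=\frac1n\sum_{i=1}^n a_{\bar x}(z_i)\,r_i+\frac1n\sum_{i=1}^n(x-\bar x)^\top V^{-1}z_i'\,r_i'. \tag{2}$$
6. Update
$$\Theta_{\ell+1}=\{\theta\in\Theta_\ell:\ |\langle\theta,x\rangle-\hat f_\ell(x)|\le\gamma_\ell\text{ for all }x\in\mathcal X_\ell\},$$
$$\mathcal X_{\ell+1}=\{x\in\mathcal X_\ell:\ \hat f_\ell(x)\ge\max_{y\in\mathcal X_\ell}\hat f_\ell(y)-3\gamma_\ell\}.$$

We round (2) to a multiple of $1/K$. The algorithm then has countably many states, so its choices raise no measurability issue. Lemma C.1 shows that the coefficients $a_{\bar x}$ exist. The design $\mu$ may use eliminated actions.

## 4 Main Results

### 4.1 Upper Bound

Two lemmas relate the parameters of Algorithm 1 to the separate costs.

**Lemma 4.1.** The number $B$ is admissible. Moreover, $B=O(dC\log K)$.

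**Lemma 4.2.** The effective dimension satisfies $\bar d\le128A^2/K$.

**Theorem 4.3.** Suppose Assumption 2.1 holds with $\sigma=1$. For every admissible $b$, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Regret}(K)]=O(\iota^{3/2})\cdot\Big(\sqrt{\bar dhK}+b+\min\big\{\bar dC,\ \sqrt{\bar db}\,K^{1/4}\big\}\Big). \tag{3}$$
In particular, taking $b=B$ gives
$$J=\tilde O\big(d\sqrt K+B\big), \tag{4}$$
$$J=\tilde O\Big(\sqrt h\,A+B+\min\{d,A^2/K\}^{1/4}\sqrt{AB}\Big). \tag{5}$$

**Remark 4.4.** With $b=B$, Lemma 4.1 shows that (3) is always $\tilde O(\sqrt{dhK}+dC)$. It thus recovers, up to logarithms, the fixed-set guarantees of He et al. (2022) and Liu et al. (2024). Bound (4) improves on them whenever $d\sqrt K+B\ll dC$. It also shows that the two costs do add on every set with $A=\tilde\Omega(d\sqrt K)$. Unlike CW-OFUL, Algorithm 1 needs a fixed decision set, and we do not claim that it is computationally efficient.

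**Remark 4.5.** One need not know $B$ to use (3), since it suffices to exhibit robust designs. Appendix A does so for the $\ell_p$ balls with $1<p\le2$. The resulting regret is $\tilde O(d\sqrt K+d^{1/p}C)$, and the coefficient $d^{1/p}$ is optimal.

### 4.2 Lower Bounds

Bound (5) exceeds $A+B$ through its last term and through the factor $\sqrt h$. Both are necessary.

**Theorem 4.6.** Let $d\ge16$ be a power of two, $\kappa\in[d^{3/4},d]$, $K\ge\kappa^2$ and $C=2\kappa\sqrt K/d$. There is a set of $2d$ actions in $\mathbb R^d$ with
$$A=O(\sqrt{dK}),\qquad B\le11\kappa C,\qquad J\ge\kappa\sqrt K/8.$$
For $\kappa=d^{3/4}$, this gives $A+B=O(\sqrt{dK})$ and $J=\Omega(d^{3/4}\sqrt K)$.

**Remark 4.7.** In this family $J=\Omega(\sqrt{dB}\,K^{1/4})$, so the last term of (3) is attained for every $\kappa$. The choice $\kappa=d^{3/4}$ and $K=\lceil d^{3/2}\rceil$ gives $A+B=O(K^{5/6})$ and $J=\Omega(K)$. The exponent $5/6$ is the threshold for this behavior. If $d$ and $N$ are polynomial in $K$ and $A+B\le K^{5/6-\gamma}$ for a constant $\gamma>0$, then (5) gives $J=o(K)$.

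**Theorem 4.8.** Let $m\ge1$ be an integer, $d=16m+1$, $K\ge d^{13}$ and $C=4m^{7/4}K^{1/4}$. There is a set of $16^m+16m$ actions in $\mathbb R^d$ with
$$A+B=O(\sqrt{dK}),\qquad J\ge d\sqrt K/34.$$

**Remark 4.9.** Fix $a\ge0$ and $\gamma\in(0,1/2]$. If $K$ is a large enough power of $d$, the budget in Theorem 4.8 satisfies $d^aC^{2-\gamma}\le\sqrt K$. Hence no bound of the form
$$J=\tilde O\big(d^{1/2-\gamma}A+d^aC^{2-\gamma}\big)$$
holds on all sets. In particular, the optimal uncorrupted regret plus $\mathrm{poly}(d)\,C$ cannot be achieved set by set, even when $C$ is known.

Together, the three theorems answer our question.

**Corollary 4.10.** Let $d\ge16$, $2d\le N\le\infty$ and $K\ge d^{13}$, and let $h=\min\{d,\log(eN)\}$. Then
$$\Omega\big(d^{1/4}+\sqrt h\big)\ \le\ \sup_{|\mathcal D|\le N,\ C\ge1}\ \frac{J}{A+B}\ \le\ O(\iota^{3/2})\big(d^{1/4}+\sqrt h\big).$$

## 5 Conclusion and Future Work

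The additive form of $d\sqrt K+dC$ is a property of the worst case. On a given decision set, noise and corruption together can cost polynomially more than they do apart, and we have determined the largest excess up to logarithms. The corruption term can always be adapted to the set, while the noise term cannot.

Our hard sets depend on the horizon. We do not know whether a polynomial gap can persist on one fixed set as $K\to\infty$. It is also open whether (4) can be attained in polynomial time.

## Appendix A. Regret on the $\ell_p$ Balls

These sets interpolate between the two hard instances used by He et al. (2022).

**Proposition A.1.** Let $\mathcal D=\{x:\|x\|_p\le1\}$ with $1<p\le2$. Then $b=c_pd^{1/p}C$ is admissible for a constant $c_p$, so $J=\tilde O(d\sqrt K+d^{1/p}C)$ for fixed $p$. Conversely, $B\ge\min\{K,d^{1/p}C\}/16$.

**Remark A.2.** The theorems only need $C$ to be an upper bound on the corruption. On the Euclidean ball, one can therefore keep regret $\tilde O(d\sqrt K)$ under any unknown corruption level up to $\sqrt{dK}$. The corresponding level in He et al. (2022) is $\sqrt K$.

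*Proof of Proposition A.1.* For the converse, apply Lemma 4.1 with $\theta=0$ and take $v=x=e_i$ in (1). Averaging over $i$ and using $\|z\|_1\le d^{1-1/p}$ gives $1\le8Bd^{-1/p}/C+8B/K$.

For admissibility, we prove (1) without its last term, for all $\theta$ and all $\epsilon>0$. By scaling, assume that $\theta$ has dual norm one. All gaps are then at most $2$, so we may assume $\epsilon\le2$. Any design built for $\epsilon=2$ also serves for $\theta=0$. Let $y$ be the optimal action, so that $\|y\|_p=1$ and $\theta_i=\operatorname{sgn}(y_i)|y_i|^{p-1}$.

Put $\psi_a(u)=u^2(|a|+|u|)^{p-2}$, with $\psi_a(0)=0$. The quantity $|a+u|^p-|a|^p-p\operatorname{sgn}(a)|a|^{p-1}u$ lies between $c_1\psi_a(u)$ and $c_2\psi_a(u)$, for positive constants depending only on $p$. This is clear for $a=0$. Otherwise homogeneity reduces it to $a=1$, where the ratio is continuous and positive, with positive finite limits at $0$ and $\pm\infty$. Summing over coordinates gives
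$$c_1\sum_i\psi_{y_i}(u_i)\le\|y+u\|_p^p-1-p\langle\theta,u\rangle\le c_2\sum_i\psi_{y_i}(u_i). \tag{6}$$

Choose $s_i>0$ with $\psi_{y_i}(s_i)=\epsilon/(c_2d)$. Let $w=y+\sum_i\xi_is_ie_i$ for independent uniform signs $\xi_i$. By (6) and Jensen's inequality, $Z=\mathbb E\|w\|_p$ lies in $[1,1+\epsilon]$. Define $\mu$ by
$$\mathbb E_\mu f=\mathbb E\big[\|w\|_p\,f(w/\|w\|_p)\big]/Z.$$
Its mean is $y/Z$, so $\mathbb E_\mu\Delta_\theta=1-1/Z\le\epsilon$. Jensen's inequality, symmetry and Khintchine's inequality give
$$\mathbb E_\mu|\langle v,z\rangle|=\frac{\mathbb E|\langle v,w\rangle|}{Z}\ge\frac13\max\Big\{|\langle v,y\rangle|,\ \frac{\|(s_iv_i)_i\|_2}{\sqrt2}\Big\}. \tag{7}$$

Let $x=y+u\in\mathcal D$ have gap at most $\epsilon$. By (6), $\sum_i\psi_{y_i}(u_i)\le2\epsilon/c_1$. When $|u_i|\ge s_i$, we have $\psi_{y_i}(u_i)\ge|u_i/s_i|^p\,\psi_{y_i}(s_i)$. Treating these coordinates and the others separately, and using $p\le2$,
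$$\|(u_i/s_i)_i\|_2\le(2c_2d/c_1)^{1/p}+\sqrt d.$$
Finally, $\langle v,x\rangle\le|\langle v,y\rangle|+\|(u_i/s_i)_i\|_2\,\|(s_iv_i)_i\|_2$. Together with (7), this proves (1). ∎

## Appendix B. Overview of Key Proof Techniques

**Upper bound.** An optimal noiseless algorithm must make every relevant alternative expensive to hide, so its average play is a robust design. An optimal uncorrupted algorithm must gather information in every relevant direction, which bounds $\bar d$.

Estimator (2) uses each design where its weakness is limited. Ridge regression sees only the differences $x-\bar x$, for which corruption costs $\rho C$. The robust design handles only $\exp(\tilde O(\bar d^2/\rho^2))$ representatives, for which noise costs about $(b/C)(\bar d/\rho)\sqrt K$. Balancing these two costs produces the last term of (3).

**Lower bounds.** Each hard set offers two ways to learn, one blocked by noise and the other by corruption.

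In Theorem 4.6, sparse actions give a strong signal on rare occasions, and the adversary can afford to erase it. Dense actions give a weak signal in every round. That signal is too expensive to erase, but noise hides it.

In Theorem 4.8, the uncorrupted agent learns from probe actions with constant regret, so it can use them only $\mathrm{poly}(d)\sqrt K$ times. Their signal has size $\mathrm{poly}(d)K^{-1/4}$. It can be detected through the noise, but erasing it costs only $\mathrm{poly}(d)K^{1/4}$.

## Appendix C. Proof of Theorem 4.3

The regret never exceeds $2K$, so we may assume $G<K$. Phase $\ell$ begins after $2^{\ell+1}-4$ rounds. Every phase that begins therefore has $2^\ell\le K$ and $\gamma_\ell\ge\max\{1,b\}/K$. In particular, the design in Step 2 exists.

**Lemma C.1.** For every $\theta\in\Theta_\ell$:

1. $\Delta_\theta(x)\le11\gamma_\ell$ for all $x\in\mathcal X_\ell$.
2. $\Delta_\theta(x)>\gamma_j$ for all $j<\ell$ and $x\in\mathcal X_j\setminus\mathcal X_{j+1}$.

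**Lemma C.2.** Consider a phase $\ell$ that ends within the horizon and has $\Theta_\ell\ne\emptyset$. Given the past, with probability at least $1-1/K$, we have $|\hat f_\ell(x)-\langle\theta^*,x\rangle|\le\gamma_\ell$ for all $x\in\mathcal X_\ell$.

*Proof of Theorem 4.3.* Suppose $\theta^*\in\Theta_\ell$. If $x$ was eliminated in phase $j<\ell$, Lemma C.1 gives $\Delta_{\theta^*}(x)\le11\gamma_j\le11\Delta_{\theta_\ell}(x)$. If $x\in\mathcal X_\ell$, it gives $\Delta_{\theta^*}(x)\le11\gamma_\ell$. Gaps are 1-Lipschitz and $\mathcal X_1$ is a $1/K$-net, so
$$\Delta_{\theta^*}(x)\le11\Delta_{\theta_\ell}(x)+23\gamma_\ell\qquad\text{for all }x\in\mathcal D.$$
Since $\mathbb E_\mu\Delta_{\theta_\ell}\le22\gamma_\ell$, we obtain $\mathbb E_\mu\Delta_{\theta^*}\le265\gamma_\ell$. Also $\mathbb E_\pi\Delta_{\theta^*}\le11\gamma_\ell$. The conditional expected regret of the phase is thus at most $276G$.

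There are at most $\log_2K$ phases. By Lemma C.2, $\theta^*$ is ever removed with probability at most $(\log_2K)/K$. Hence
$$\mathbb E[\mathrm{Regret}(K)]\le(276G+2)\log_2K,$$
which is (3).

Now take $b=B$. Bound (4) follows from $\bar d,h\le d$ and $\sqrt{dB}\,K^{1/4}\le d\sqrt K+B$. For (5), Lemma 4.2 gives $\bar d=O(\min\{d,A^2/K\})$. Thus $\sqrt{\bar dhK}=O(\sqrt hA)$ and
$$\sqrt{\bar dB}\,K^{1/4}=\bar d^{1/4}\big(\sqrt{\bar dK}\,B\big)^{1/2}=O\big(\bar d^{1/4}\sqrt{AB}\big).\qquad∎$$

## Appendix D. Proof of Theorem 4.6

Let $s=\kappa/\sqrt K\le1$, and let $g_1,\dots,g_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix. The decision set consists of the *sparse* actions $se_i$ and the *dense* actions $g_j/\sqrt K$, for $i,j\in[d]$. All of them lie in $\mathbb B$. Put $M=\kappa C$. Since $\kappa\ge d^{3/4}$ and $K\ge d$, we have $M\ge2\sqrt{dK}\ge d$.

**Noise only.** Treating the set as a $2d$-armed bandit, Lemma H.3 gives $A=O(\sqrt{dK})$.

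**Corruption only.** Let $f_i=s\theta_i^*$ and $f^*=\max\{0,f_1,\dots,f_d\}$. We use an algorithm with two stages.

Stage 1 cycles through the dense actions, playing $g_{j_k}/\sqrt K$ in round $k$. After each full cycle, with $n$ rounds played, it computes
$$\hat f_i=\frac\kappa n\sum_{k\le n}g_{j_k,i}\,r_k.$$
Orthogonality gives $|\hat f_i-f_i|\le M/n$ for all $i$. The stage stops when $\max_i\hat f_i\ge4M/n$.

After any cycle at which it does not stop, $nf^*\le5M$. The total length $n$ of the stage therefore satisfies $nf^*\le5M+d$, even if the horizon cuts it short. Dense actions have means of absolute value at most $\sqrt{d/K}\le M/(2K)$, so their gaps are at most $f^*+M/K$. Stage 1 thus costs at most $7M$.

Suppose it stops after $n$ rounds. Then $f^*\ge3M/n$, so the optimal action is sparse and its index lies in $S=\{i:\hat f_i\ge2M/n\}$. Each $i\in S$ has $f_i\ge M/K$, that is, $\theta_i^*\ge2\kappa/d$. Since $\|\theta^*\|_2\le1$,
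$$|S|\le d^2/(4\kappa^2)\le\kappa.$$

Stage 2 cycles through the sparse actions indexed by $S$. After each cycle it discards any action whose total reward in this stage trails that of another remaining action by more than $C$. An optimal action is never discarded. An action with gap $\Delta\in(0,1]$ is played at most $2C/\Delta+1$ times. Stage 2 thus costs at most $|S|(2C+1)\le3M$. Altogether $B\le10M+C\le11M$.

**Both.** Fix an algorithm, and let $P_0$ be the law of its history when $\theta^*=0$ and there is no corruption. Let $n_i$ count the plays of $se_i$. Choose $i$ with $\mathbb E_0n_i\le K/d$. The event $E=\{n_i\le4K/d\}$ then has $P_0(E)\ge3/4$.

Take $\theta^*=e_i/2$. The adversary subtracts $s/2$ on the first $\lfloor4K/d\rfloor$ plays of $se_i$, spending at most $2sK/d=C$. Call the resulting law $P$. Let $P'$ be the law when $s/2$ is subtracted on every play of $se_i$. The two environments agree until $E$ fails, so $P(E)=P'(E)$.

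The observation means under $P_0$ and $P'$ differ only on dense actions, and there by $1/(2\sqrt K)$. Lemma H.2 gives $\mathrm{TV}(P_0,P')\le1/4$, so $P(E)\ge1/2$. As $\kappa\ge8$, every action other than $se_i$ has gap at least $(\kappa-1)/(2\sqrt K)\ge7s/16$. Therefore
$$J\ge\frac12\cdot\frac{3K}4\cdot\frac{7s}{16}\ge\frac{\kappa\sqrt K}8.\qquad∎$$

## Appendix E. Proof of Theorem 4.8

Write the basis of $\mathbb R^d$ as $e_0$ and $e_{i,j}$, with *tasks* $i\in[m]$ and $j\in[16]$. Put
$$q=\sqrt{K/(16m)}\ge16m^6,\qquad\tau=m/\sqrt q\le1/4.$$
Then $C=8m^2\sqrt q$ and $mq=\sqrt{mK}/4$. The decision set consists of the *probes* $\tau e_{i,j}$ and the *main actions*
$$x_w=\frac12e_0+\frac1q\sum_{i=1}^me_{i,w_i},\qquad w\in[16]^m.$$
All of them lie in $\mathbb B$.

**Noise only.** Play each probe $\lceil q\rceil$ times, at regret $O(mq)$. This estimates each $\theta^*_{i,j}$ with a centered Gaussian error $\zeta_{i,j}$ of variance at most $1/(\tau^2q)=1/m^2$. Let $\hat w_i$ maximize the estimate in task $i$. In expectation, $x_{\hat w}$ trails the best main action by at most
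$$\frac2q\sum_i\mathbb E\max_j|\zeta_{i,j}|\le\frac2q\cdot m\cdot\frac4m=\frac8q.$$
Over $K$ rounds this costs at most $128mq$. For the remaining rounds, run the algorithm of Lemma H.3 on the probes and $x_{\hat w}$, which are $d$ actions in total. This shows $A=O(\sqrt{dK})$.

**Corruption only.** Lemma 4.1 gives $B=O(m^3\sqrt q\log K)$. Since $m^2\le q^{1/3}$ and $\log K=O(q^{1/6})$, we get $B=O(mq)=O(\sqrt{dK})$.

**Both.** Fix an algorithm. Draw $u$ uniformly from $[16]^m$ and set
$$\theta^*=\frac12e_0+\frac1{2\sqrt m}\sum_ie_{i,u_i},\qquad\delta=\frac1{2q\sqrt m},\qquad T=32q\sqrt m.$$
The mean of $x_w$ is $\frac14+\delta\,|\{i:w_i=u_i\}|$. The probe $\tau e_{i,u_i}$ has mean $\tau/(2\sqrt m)\le1/8$, and the other probes have mean zero. For each $i$, the adversary cancels the mean on the first $\lfloor T/2\rfloor$ plays of $\tau e_{i,u_i}$. Its total cost is at most
$$m\cdot\frac T2\cdot\frac{\tau}{2\sqrt m}=8mq\tau=C.$$

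Let $T_i$ count the probes played in task $i$, and let $n_{i,j}$ count the plays of main actions with $w_i=j$. Every probe has gap at least $1/8+m\delta$, so
$$\mathrm{Regret}(K)\ge\sum_{i=1}^m\Big(\frac{T_i}8+\delta\,(K-n_{i,u_i})\Big). \tag{8}$$

Fix $i$ and all coordinates of $u$ except $u_i$. We compare three laws, in each of which the other tasks are corrupted as above:

- $P_j$ is the true law when $u_i=j$.
- $P_j'$ is the same, except that the mean of $\tau e_{i,j}$ is cancelled on every play.
- $P_0$ is the law when block $i$ of $\theta^*$ is zero and task $i$ is not corrupted.

The observation means under $P_0$ and $P_j'$ differ only on main actions with $w_i=j$, and there by $\delta$. Lemma H.2 and Jensen's inequality give
$$\frac1{16}\sum_j\mathrm{TV}(P_0,P_j')\le\frac\delta2\sqrt{K/16}=\frac14. \tag{9}$$

Let $E_j=\{n_{i,j}>K/2\}$. Let $F_j$ be the event that $\tau e_{i,j}$ occurs more than $T/2$ times among the first $\min\{T_i,\lfloor T\rfloor\}$ probes of task $i$. The $E_j$ are pairwise disjoint, and so are the $F_j$. Hence
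$$\frac1{16}\sum_jP_0(E_j\cup F_j)\le\frac18. \tag{10}$$

Couple $P_j$ and $P_j'$ by using the same noise and internal randomness. The two runs choose the same actions up to and including play number $\lfloor T/2\rfloor+1$ of $\tau e_{i,j}$. Suppose the $P_j$ run satisfies $E_j$ and $T_i\le T$. If that play never occurs, the runs coincide and $E_j$ holds in the $P_j'$ run. If it does occur, $F_j$ holds in the $P_j'$ run. Thus
$$P_j(E_j,\ T_i\le T)\le P_j'(E_j\cup F_j).$$

By (9) and (10), the left side averages to at most $3/8$ over $j$. Outside this event, the $i$-th term of (8) is at least $\min\{T/8,\delta K/2\}=4q\sqrt m$. Summing over tasks,
$$J\ge m\cdot\frac58\cdot4q\sqrt m\ge\frac{m\sqrt K}2\ge\frac{d\sqrt K}{34}.\qquad∎$$

## Appendix F. Proof of Corollary 4.10

The upper bound follows from (5), whose hidden factor is $O(\iota^{3/2})$. For the lower bound, note that appending zero coordinates changes none of $A$, $B$ and $J$.

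Apply Theorem 4.6 in dimension $d'$, the largest power of two not exceeding $d$, with $\kappa=(d')^{3/4}$. This gives the ratio $\Omega(d^{1/4})$, which suffices if $h<17$. Otherwise let $m=\lfloor h/17\rfloor$. Then $16m+1\le d$ and $16^m+16m\le e^{4m}\le e^{h-1}\le N$. Theorem 4.8 gives the ratio $\Omega(\sqrt m)=\Omega(\sqrt h)$. ∎

## Appendix G. Proof of Lemmas in Sections 3 and 4 and Appendix C

### G.1 Proof of Lemma 3.2

The set $\{\mathbb E_\mu[a(z)z]:|a|\le8b/C\}$ is a weak-* continuous linear image of a ball of $L_\infty(\mu)$. It is therefore convex and compact. Its support function is $v\mapsto(8b/C)\,\mathbb E_\mu|\langle v,z\rangle|$. The right side of (1) is the support function of the sum of this set and $(8b/K)\mathbb B$. By the separation theorem, $x$ belongs to that sum. ∎

### G.2 Proof of Lemma 3.3

Following Kiefer and Wolfowitz (1960), let $\pi$ maximize $\log\det(\Sigma_\pi+I/K)$ over distributions on $\mathcal X$. By Carathéodory's theorem, we may take its support to have at most $d^2+1$ points. Differentiating toward the point mass at $x$ gives
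$$\|x\|^2_{V^{-1}}\le\operatorname{tr}(\Sigma_\pi V^{-1})\le\bar d.$$

For the second claim, fix $x$ and start from $y=0$. While some $z\in\operatorname{supp}\pi$ and some sign $\xi$ satisfy $\xi(x-y)^\top V^{-1}z>\rho/2$, replace $y$ by $y+\xi\rho z/(2\bar d)$. Each step decreases $\|x-y\|^2_{V^{-1}}$ by at least
$$\frac{\rho^2}{2\bar d}-\frac{\rho^2}{4\bar d}=\frac{\rho^2}{4\bar d}.$$
There are thus at most $4\bar d^2/\rho^2$ steps. The final $y$ is determined by the sequence of pairs $(z,\xi)$, so it takes at most $(2d^2+3)^{4\bar d^2/\rho^2}$ values.

Group the actions by their final $y$, and choose one representative in each group. Both $|(x-y)^\top V^{-1}z|$ and $|(\bar x-y)^\top V^{-1}z|$ are at most $\rho/2$, which proves the claim. ∎

### G.3 Proof of Lemma 4.1

**Admissibility.** Since $B>\mathfrak R(0,C)$, some noiseless algorithm has worst-case expected regret at most $B$. Fix $\theta\in\mathbb B$ and $\epsilon\ge B/K$. Put $\vartheta=B\theta/(2K\epsilon)$, so that $\|\vartheta\|_2\le1/2$. Run the algorithm on $\vartheta$ without corruption, and let $\mu$ be the law of its action in a uniformly random round. Then $K\,\mathbb E_\mu\Delta_\vartheta\le B$, which says that $\mathbb E_\mu\Delta_\theta\le2\epsilon$.

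Let $\Delta_\theta(x)\le\epsilon$, so that $K\Delta_\vartheta(x)\le B/2$. Consider $v$ with
$$\|v\|_2\le1/2,\qquad K\,\mathbb E_\mu|\langle v,z\rangle|\le C/2. \tag{11}$$
By Markov's inequality, the run satisfies $\sum_k|\langle v,x_k\rangle|\le C$ with probability at least $1/2$.

Now run the algorithm on $\vartheta+v\in\mathbb B$ with the same internal randomness. Let the adversary subtract $\langle v,x_k\rangle$ for as long as its budget allows. On the event above the two runs coincide, and the second has regret at least
$$\sum_k\langle\vartheta+v,x-x_k\rangle\ge K\langle v,x\rangle-C-B/2.$$
Regret is nonnegative and has mean at most $B$, so the right side is at most $2B$. As $C\le B$, we get $\langle v,x\rangle\le4B/K$.

Any nonzero $v$ satisfies (11) after division by $2\|v\|_2+(2K/C)\,\mathbb E_\mu|\langle v,z\rangle|$. This yields (1) with $b=B$.

**The bound $B=O(dC\log K)$.** Keep a compact set of active actions, initially $\mathcal D$. If it consists of one action, play that action from then on. Otherwise, in phase $\ell=0,1,\dots$, play each element of a barycentric spanner (Lemma H.4) $2^\ell$ times, and extend the average rewards linearly.

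Without noise, every active action is estimated to within $C2^{-\ell}$. Keep those whose estimate is within $2C2^{-\ell}$ of the largest. An optimal action survives, and all survivors have gap at most $4C2^{-\ell}$. Phase $0$ costs at most $2d$, and each of the $O(\log K)$ later phases costs at most $8dC$. ∎

### G.4 Proof of Lemma 4.2

Take an algorithm whose worst-case regret with noise and no corruption is at most $A_0=A-\sqrt K/2$. Let $P_v$ be the law of its history under parameter $v$, and put $M=\mathbb E_0\sum_kx_kx_k^\top$.

Fix $v$ with $\|v\|_{M+I}\le1/2$. Then $\pm v\in\mathbb B$, and Lemma H.2 gives $\mathrm{TV}(P_0,P_{\pm v})\le1/4$. Let
$$W=\max_{x\in\mathcal D}\langle v,x\rangle-\min_{x\in\mathcal D}\langle v,x\rangle.$$
For any sequence of actions, the regrets under $v$ and $-v$ are nonnegative and sum to $KW$. Changing both measures to $P_0$ gives $2A_0\ge KW/2$. Consequently, for every $x\in\mathcal D$,
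$$|\langle v,x\rangle|\le W+\frac1K\,\mathbb E_0\sum_k|\langle v,x_k\rangle|\le\frac{4A_0}K+\frac1{2\sqrt K}\le\frac{4A}K.$$
Maximizing over $v$ shows that $\|x\|_{(M+I)^{-1}}\le8A/K$.

Let $M'=K\Sigma_\pi$ for a distribution $\pi$ on $\mathcal D$. The function $X\mapsto\operatorname{tr}(X(X+I)^{-1})=d-\operatorname{tr}((X+I)^{-1})$ is increasing in the semidefinite order. Hence
$$\operatorname{tr}\big(M'(M'+I)^{-1}\big)\le\operatorname{tr}\big((M+M')(M+M'+I)^{-1}\big)\le\operatorname{tr}\big((M+M')(M+I)^{-1}\big).$$
The last trace is at most $2K(8A/K)^2=128A^2/K$. This number is also at least $1$, because $A\ge\sqrt K$. ∎

### G.5 Proof of Lemma C.1

Let $y$ maximize $\langle\theta,\cdot\rangle$ over $\mathcal X_1$. For each $j<\ell$, the function $\hat f_j$ is within $\gamma_j$ of $\langle\theta,\cdot\rangle$ on $\mathcal X_j$. By induction on $j$, we have $y\in\mathcal X_j$ and $\hat f_j(y)\ge\max\hat f_j-2\gamma_j$, so $y$ survives.

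Under $\theta$, an action eliminated in phase $j$ trails the maximizer of $\hat f_j$ by more than $\gamma_j$. This is the second claim.

If $\ell\ge2$, every $x\in\mathcal X_\ell$ trails $y$ by at most $5\gamma_{\ell-1}=10\gamma_\ell$. Since $\Delta_\theta(y)\le1/K\le\gamma_\ell$, the first claim follows. For $\ell=1$ it follows from $11\gamma_1\ge2$. ∎

### G.6 Proof of Lemma C.2

Let $R$ be the number of representatives. Put $t_1=\log(4KR)$ and $t_2=\log(4K|\mathcal X_1|)$. Then $1\le t_1\le t_2\le2h\iota$, and $G<K$ implies $\bar dt_2\le K$.

Apply Lemma H.1 to the uncorrupted parts of the two sums in (2), with $t=t_1$ for each representative and $t=t_2$ for each action. The total failure probability is at most $1/K$. We bound the errors when no failure occurs.

**First sum.** Let $I_1$ be the absolute error of the first average in (2) as an estimate of $\langle\theta^*,\bar x\rangle$. If $\rho\ge\bar d$, then $I_1=0$. Otherwise Lemma 3.3 gives $t_1\le9\iota\,\bar d^2/\rho^2$. Adding the deviation, the corruption and the bias from Lemma 3.2,
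$$nI_1\le\frac{8b}C\big(6\sqrt{nt_1}+t_1\big)+8b+\frac{8bn}K\le\frac{56b}C\sqrt{Kt_1}+16b\le168\sqrt\iota\,C\rho+16b.$$
The last step uses $b\bar d\sqrt K=(C\rho)^2$.

**Second sum.** Let $I_2$ be the absolute error of the second average as an estimate of $\langle\theta^*,x-\bar x\rangle$. Put $a(z)=(x-\bar x)^\top V^{-1}z$. In both cases of Step 3, Lemma 3.3 gives
$$|a|\le\min\{\bar d,\rho\}\ \text{ on }\operatorname{supp}\pi,\qquad\mathbb E_\pi a^2\le\|x-\bar x\|_{V^{-1}}^2\le4\bar d.$$
The bias is $|(x-\bar x)^\top V^{-1}\theta^*|/K$, which is at most $2\sqrt{\bar d/K}$ because $V\succeq I/K$. Therefore
$$nI_2\le12\sqrt{\bar dKt_2}+\bar dt_2+C\min\{\bar d,\rho\}+2\sqrt{\bar dK}\le22\sqrt{\iota\bar dhK}+C\min\{\bar d,\rho\}.$$

Rounding adds at most $1/K\le1/n$ to the error. The total is at most $G/n=\gamma_\ell$. ∎

## Appendix H. Auxiliary Lemmas

**Lemma H.1.** Let $(z_i,\eta_i)_{i\le n}$ be i.i.d., with $z_i\in\mathbb B$ and $\eta_i\sim\mathcal N(0,1)$ independent of $z_i$. Let $\theta\in\mathbb B$, $|a(z_i)|\le M$ and $\mathbb Ea(z_i)^2\le s^2$. Put $X_i=a(z_i)(\langle\theta,z_i\rangle+\eta_i)$. With probability at least $1-2e^{-t}$,
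$$\Big|\sum_i(X_i-\mathbb EX_i)\Big|\le6s\sqrt{nt}+Mt.$$

*Proof.* For integers $j\ge2$, we have $\mathbb E|X_i|^j\le s^2M^{j-2}j!\,\mathbb Ee^{1+|\eta_i|}\le9\,j!\,s^2M^{j-2}$. Apply Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) to $\pm X_i$, with variance factor $18ns^2$ and scale $M$. ∎

**Lemma H.2** (Chain rule and Pinsker's inequality; see Lattimore and Szepesvári, 2020, Chapters 14–15). Let $P$ and $Q$ be the laws of one algorithm's history in two environments. Suppose that, given the past and $x_k$, the $k$-th observation is Gaussian with variance one and mean $m_k$ or $m_k'$, respectively. Then
$$\mathrm{TV}(P,Q)\le\frac12\Big(\mathbb E_P\sum_k(m_k-m_k')^2\Big)^{1/2}.$$

**Lemma H.3** (Lattimore and Szepesvári, 2020, Theorem 9.1). On an $n$-armed bandit with 1-sub-Gaussian noise and gaps $\Delta_i$, the MOSS algorithm has expected regret at most $39\sqrt{nK}+\sum_i\Delta_i$ over $K$ rounds.

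**Lemma H.4** (Awerbuch and Kleinberg, 2004). Every compact subset of $\mathbb R^d$ contains a *barycentric spanner*: a basis of its span in which every element of the set has all coordinates in $[-1,1]$.

## References

- Audibert, J.-Y., Bubeck, S. and Lugosi, G. (2014). Regret in online combinatorial optimization. *Mathematics of Operations Research* 39.
- Awerbuch, B. and Kleinberg, R. (2004). Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*.
- Bogunovic, I., Losalka, A., Krause, A. and Scarlett, J. (2021). Stochastic linear bandits robust to adversarial attacks. *AISTATS*.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Camilleri, R., Katz-Samuels, J. and Jamieson, K. (2021). High-dimensional experimental design and kernel bandits. *ICML*.
- Di, Q. and Gu, Q. (2026). Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243.
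- Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.
- Foster, D., Kakade, S., Qian, J. and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Gupta, A., Koren, T. and Talwar, K. (2019). Better algorithms for stochastic bandits with adversarial corruptions. *COLT*.
- Hao, B., Lattimore, T. and Wang, M. (2020). High-dimensional sparse linear bandits. *NeurIPS*.
- He, J., Zhou, D., Zhang, T. and Gu, Q. (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. arXiv:2205.06811.
- Jin, T. and Zhou, H. (2026). Asymptotically optimal Gaussian bandits with adaptive corruption. arXiv:2612.50118.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12.
- Lattimore, T. and Szepesvári, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
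- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Lee, C.-W., Luo, H., Wei, C.-Y., Zhang, M. and Zhang, X. (2021). Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. *ICML*.
- Liu, H., Tajdini, A., Wagenmaker, A. and Wei, C.-Y. (2024). Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. *NeurIPS*.
- Lykouris, T., Mirrokni, V. and Paes Leme, R. (2018). Stochastic bandits robust to adversarial corruptions. *STOC*.
- Pietsch, A. (1967). Absolut $p$-summierende Abbildungen in normierten Räumen. *Studia Mathematica* 28.
- Ye, C., Xiong, W., Gu, Q. and Zhang, T. (2023). Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. *ICML*.
- Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research* 2.
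- Zhao, C. and Tan, V. Y. F. (2026). Best-of-both-worlds FTRL for linear bandits: the interplay of information acquisition, corruption, and geometry. arXiv:2611.01299.
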